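# Learning Directed Acyclic Graphs from Sign Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed acyclic graphs (DAGs) are usually learned by searching, for each pair of variables, for a set that makes the pair conditionally independent. A partial ordering shortens this search, but it remains exponential in the degree and relies on faithfulness. We show that false discoveries can be controlled without any search. For each pair we compute two partial correlations, each misleading on its own. If every structural equation carries a random sign, the two are equally likely to agree or disagree for every non-adjacent pair. The disagreements therefore bound the number of false agreements. For $p$ variables and $n>p$ Gaussian observations, this gives finite-sample control of the false discovery proportion in time $O(np^2)$, for every DAG, all coefficient magnitudes and any layering, including the trivial one. The method recovers almost all edges of random networks of any average degree $o(p)$. On some of these networks it needs $2p$ observations, while uniformly valid tests of individual edges need $\exp(\Omega(p^{1/8}))$. The symmetry extends to models with hidden variables and feedback, and to nonlinear models.

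## 1 Introduction

The edges of a DAG represent direct causal effects. Given a complete causal ordering, they can be found by one regression per variable (Shojaie and Michailidis, 2010). Without an ordering, methods such as the PC algorithm (Spirtes et al., 2000; Kalisch and Bühlmann, 2007) search over conditioning sets. Exact recovery from independence tests needs exponentially many tests in the worst case (Franquesa Monés et al., 2026). The usual finite-sample theory also needs strong faithfulness, which is restrictive (Uhler et al., 2013).

Shojaie and Chen (2024) study the case in which the variables are divided into ordered layers. They show that two natural regressions both fail. Adjusting only for earlier layers mistakes indirect effects for direct ones, and also adjusting for the current layer opens colliders. Their algorithm, PODAG, intersects the two estimates and then searches for separating sets to remove the remaining false edges. Its correctness relies on a weakened form of faithfulness.

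Existing methods for controlling false causal discoveries also search. Li and Wang (2009) and Strobl et al. (2019) build on the tests made by the PC algorithm. Jahn et al. (2026) obtain finite-sample control under a much weaker faithfulness condition, using a degree bound and tests over all subsets of estimated neighborhoods.

In this paper, we show that the two failed regressions already determine a bound on their common errors. This information lies in their signs, which the intersection discards. We replace faithfulness by the assumption that one sign per structural equation is not too predictable, and we prove the following.

1. The false discovery proportion can be controlled in finite samples and polynomial time, with no condition on the graph, its degree, the coefficient magnitudes or the error variances (Theorem 4.1 and Proposition 4.2).
2. The same algorithm has power tending to one on random networks of every average degree $o(p)$ (Theorem 4.4). This includes networks on which methods built from uniformly valid edgewise $p$-values fail, whatever their computational cost (Proposition 2.3).
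3. The underlying symmetry holds with arbitrary hidden variables and feedback when individual edges have random signs (Theorem 5.1).

Our probabilities are taken over both the signs and the data. In this respect the guarantee differs from that of Jahn et al. (2026), which holds for fixed coefficients.

Marginal and full partial correlations have been combined before, through their Hadamard product (Ashurbekova et al., 2019), as a check for colliders (Sanchez-Romero and Cole, 2021), and in the dual PC algorithm (Giudice et al., 2021). Yambartsev et al. (2016) estimate the error of a co-expression network by counting correlations whose signs conflict with the direction of differential expression. Counting negative statistics to estimate false positives is the idea behind knockoffs and mirror statistics (Barber and Candès, 2015; Dai et al., 2023), from which we borrow the form of our statistic. In those methods, the symmetric quantity is sampling noise. Here it is the bias caused by conditioning on the wrong variables, which persists with infinite data. To our knowledge, this symmetry and the resulting guarantees are new.

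Section 2 formulates the problem. Section 3 presents the population theory, and Section 4 gives the algorithm and its guarantees. Extensions are in Section 5. All proofs are in Appendix A.

## 2 Discovering Edges from Partial Orderings

### 2.1 Problem Formulation

Let $G=(V,E)$ be a DAG on $p$ nodes with a known layering $V_1\prec\cdots\prec V_L$, so that no edge points to an earlier layer. The case $L=1$ corresponds to having no ordering information. We write $V_{<\ell}$ and $V_{\le\ell}$ for the corresponding unions of layers.

For the analysis, we label the nodes $1,\dots,p$ in a causal ordering compatible with the layering. The algorithm does not know this ordering. The variables follow the linear structural equation model (SEM)
$$Z_j=\sum_{i\in \mathrm{pa}_j}\beta_{ji}Z_i+\varepsilon_j, \tag{1}$$
with independent centered errors of variances $\sigma_j^2>0$. We write $\rho(i,j\mid T)$ for the correlation between the residuals of $Z_i$ and $Z_j$ after linear regression on $Z_T$.

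For a set $\widehat E$ of pairs, the *false discovery proportion* $\mathrm{FDP}(\widehat E)$ is the fraction of its pairs that are non-adjacent in $G$, with $\mathrm{FDP}(\varnothing)=0$. Discovered pairs that lie in different layers are oriented by the layering.

**Assumption 2.1 ($\Gamma$-balanced signs).** The coefficients are $\beta_{ji}=s_ja_{ji}$. The numbers $a_{ji}$ and $\sigma_j$ are fixed and arbitrary. The signs $s_j\in\{-1,1\}$ are random and satisfy, for some $\Gamma\ge1$,
$$\frac1{1+\Gamma}\le \mathbb P(s_j=1\mid s_1,\dots,s_{j-1})\le\frac{\Gamma}{1+\Gamma}.$$

The signs are drawn once, and all observations come from the resulting model. For $\Gamma=1$ they are independent fair coins. Larger values of $\Gamma$ allow bias and dependence.

The assumption permits exact cancellation of paths, so it does not imply faithfulness. Rewriting (1) in terms of $s_jZ_j$ gives coefficients $a_{ji}s_i$ and leaves our statistics unchanged. One may therefore equally think of $s_i$ as deciding whether node $i$ activates or represses its targets.

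To study power, we use the following version of a common simulation design.

**Definition 2.2 (Random network of density $d$).** For $i<j$, let
$$\beta_{ji}\sigma_i/\sigma_j=b_{ji}\xi_{ji}/\sqrt d,$$
where all $b_{ji}$ and $\xi_{ji}$ are independent. The $b_{ji}$ are Bernoulli variables with means at most $d/p$, and these means sum to at least $c_0pd$ for a fixed $c_0>0$. The $\xi_{ji}$ have a fixed bounded symmetric law with no atom at zero. The $\sigma_j$ and the division into layers are fixed and arbitrary.

Multiplying each equation's coefficients by an independent fair sign does not change this law. Thus, conditionally on the remaining randomness, Assumption 2.1 holds with $\Gamma=1$.

### 2.2 Limits of Screening and Searching

For $i<j$ with $j\in V_\ell$, define
$$r^{(0)}_{ij}=\rho\big(i,j\mid V_{<\ell}\setminus\{i\}\big),\qquad r^{(1)}_{ij}=\rho\big(i,j\mid V_{\le\ell}\setminus\{i,j\}\big). \tag{2}$$
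Both can be computed from the layering alone, and we regard them as functions of the unordered pair. For between-layer pairs in a two-layer Gaussian model, their supports are the graphs $H^{(0)}$ and $H^{(-j)}$ of Shojaie and Chen (2024). For $L=1$, they are the marginal and the full partial correlation.

Screening by their magnitudes is not enough. Take $L=1$ and the diamond $1\to2\to4$, $1\to3\to4$, with all $a_{ji}$ on these edges and all $\sigma_j$ equal to one. The non-adjacent pair $\{2,3\}$ has
$$r^{(0)}_{23}=s_2s_3/2,\qquad r^{(1)}_{23}=-1/2. \tag{3}$$
The true edge $1\to2$ has the smaller value $|r^{(1)}_{12}|=1/\sqrt6$.

Searching over conditioning sets resolves this example. In denser networks, however, it meets a statistical obstacle.

**Proposition 2.3.** Let $V_1=\mathcal X$ and $V_2=\mathcal M\cup\mathcal R$, where the three sets have size $p/3$. Consider the random network with $d=p^{3/4}$, standard Gaussian errors and $\xi_{ji}$ uniform on $[-1,1]$. Edges $\mathcal X\to\mathcal M$, $\mathcal X\to\mathcal R$ and $\mathcal M\to\mathcal R$ have probability $d/p$, and there are no others. There is $c>0$ such that, for $k\in\mathcal X$ and $j\in\mathcal R$, the following hold conditionally on $k\to j\in E$ as $p\to\infty$.

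(i) With probability tending to one, some $T\subseteq\mathcal M$ satisfies $|\rho(k,j\mid (\mathcal X\setminus\{k\})\cup T)|\le \exp(-cp^{1/8})$.

(ii) Suppose a test of the hypothesis $k\to j\notin E$ has level $\alpha$ under every Gaussian linear SEM that respects the layering and lacks this edge. If $n\le\exp(cp^{1/8})$, its power is at most $\alpha+o(1)$.

The edges from $\mathcal X$ to $\mathcal R$ form about a third of $E$. By (i), the strong layering-adjacency-faithfulness condition used for PODAG fails on almost all of them. By (ii), a rule that selects an edge only when a uniformly valid $p$-value is at most $\alpha$ finds, on average, at most a fraction $\alpha+o(1)$ of them. We will therefore certify edges collectively.

## 3 Incorporating Signs into DAG Learning

### 3.1 A Mirror Statistic

Define
$$W_{ij}=\operatorname{sign}\big(r^{(0)}_{ij}r^{(1)}_{ij}\big)\min\big(|r^{(0)}_{ij}|,|r^{(1)}_{ij}|\big). \tag{4}$$
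This statistic is positive when the two regressions agree and negative when they disagree. It is invariant under rescaling of the variables.

**Lemma 3.1.** If $i<j$ are non-adjacent, then $W_{ij}=s_j\,w_{ij}(s_1,\dots,s_{j-1})$ for a deterministic function $w_{ij}$.

The reason is that the two errors have different sources. The spurious value of $r^{(0)}_{ij}$ passes through the equation of $j$, so it changes sign with $s_j$. The spurious value of $r^{(1)}_{ij}$ comes from common children, whose signs enter squared.

The two conditioning sets in (2) are special.

**Proposition 3.2.** Let $L=1$, and fix two nodes $i,j$ and sets $T_0,T_1\subseteq V\setminus\{i,j\}$. Suppose that $\rho(i,j\mid T_0)\rho(i,j\mid T_1)$ is symmetrically distributed in every $1$-balanced model, with any causal ordering, in which $i$ and $j$ are non-adjacent. Then $\{T_0,T_1\}=\{\varnothing,V\setminus\{i,j\}\}$.

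### 3.2 Counting False Edges

The statistics of different pairs are dependent, and even their magnitudes depend on the signs. The usual knockoff argument therefore does not apply; see Zhang (2026) on mirror thresholds under dependence. However, Lemma 3.1 provides a supermartingale along the unknown causal ordering, and its fluctuations can be bounded without knowing that ordering.

For $t>0$, let

- $F(t)$ be the number of non-adjacent pairs with $W_{ij}\ge t$;
- $N(t)$ be the number of all pairs with $W_{ij}\le -t$;
- $Q(t)=\sum_j D_j(t)^2$, where $D_j(t)=\#\{i\ne j:|W_{ij}|\ge t\}$.

The last two quantities are determined by the covariance matrix and the layering. Put
$$\psi_\delta(x)=\sqrt{(1+x)\log\{(1+x)/\delta^2\}}.$$

**Theorem 3.3.** Under Assumption 2.1, for every $t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$F(t)\le \Gamma N(t)+\frac{1+\Gamma}{2}\,\psi_\delta\big(Q(t)\big).$$

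If the degrees $D_j(t)$ are all of order $d\ge1$, then $\psi_\delta(Q(t))$ is of order $d\sqrt{p\log(p/\delta)}$, while there are of order $pd$ screened pairs. The relative correction is then small however large $d$ is.

**Remark 3.4.** The factor $\Gamma$ cannot be reduced. Take many disjoint diamonds, independently with $\mathbb P(s_3=-s_2\mid s_1,s_2)=\Gamma/(1+\Gamma)$. All true edges have $W_{ij}>0$, so (3) gives $F(1/4)/N(1/4)\to\Gamma$. If $s_3=-s_2$ in every diamond, there are many false agreements and no disagreements. Some condition on the signs is therefore necessary for a bound of this kind.

## 4 Learning DAGs from Finite Samples

Let $\widehat r^{(0)}$ and $\widehat r^{(1)}$ be any estimators satisfying
$$\mathbb P\Big(\max_{i<j,\ k\in\{0,1\}}\big|\widehat r^{(k)}_{ij}-r^{(k)}_{ij}\big|\le\eta\Big)\ge1-\delta. \tag{5}$$
Fix a finite set $\mathcal T$ of positive thresholds. The default is $\mathcal T=\{2^{-k}:1\le k\le\lceil\log_2p\rceil\}$.

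> **Algorithm 1: Edge discovery by sign agreement**
>
> **Input:** $\widehat r^{(0)}$, $\widehat r^{(1)}$ and the parameters $\alpha,\delta,\eta,\Gamma$.
>
> 1. Compute $\widehat W_{ij}$ from the estimates as in (4).
> 2. For each $t\in\mathcal T$, set
> $$\widehat E(t)=\{\{i,j\}:\widehat W_{ij}\ge t+\eta\},\qquad \widehat N(t)=\#\{\{i,j\}:\widehat W_{ij}\le -t+\eta\},$$
> $$\widehat Q(t)=\sum_j\big(\#\{i\neq j:|\widehat W_{ij}|\ge t-\eta\}\big)^2,\qquad U(t)=\Gamma\widehat N(t)+\tfrac{1+\Gamma}{2}\psi_{\delta/|\mathcal T|}\big(\widehat Q(t)\big).$$
> 3. Return $\widehat E=\widehat E(t)$ for the smallest $t\in\mathcal T$ with $U(t)\le\alpha|\widehat E(t)|$. Return $\varnothing$ if there is no such $t$.

Our main result is the following.

**Theorem 4.1 (False discovery control).** Under Assumption 2.1 and (5), for every DAG and every valid layering, Algorithm 1 satisfies
$$\mathbb P\big(\mathrm{FDP}(\widehat E)\le\alpha\big)\ge1-2\delta.$$
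In particular, its false discovery rate is at most $\alpha+2\delta$.

We next give two estimators that satisfy (5). Both use $n$ independent observations from (1) with Gaussian errors.

### 4.1 Estimation in Low Dimensions

**Proposition 4.2.** If $n>p$, the sample partial correlations satisfy (5) with
$$\eta=\sqrt{128\log(8p^2/\delta)/(n-p)}.$$
With these estimates and the default thresholds, the whole procedure takes $O(np^2)$ arithmetic operations.

No bound on degrees, eigenvalues or signal strength is needed.

### 4.2 Estimation in High Dimensions

When $p>n$, we need some structure in order to estimate (2). We use the CLIME estimator of Cai et al. (2011). Let $R$ and $\widehat R$ be the population and sample correlation matrices. For a partial correlation $\rho(i,j\mid T)$ in (2), put $S=T\cup\{i,j\}$. For $k\in\{i,j\}$, solve
$$\widehat\omega^{k}\in\arg\min\big\{\|\omega\|_1:\ \|\widehat R_{SS}\omega-e_k\|_\infty\le M\zeta\big\},\qquad \zeta=\sqrt{128\log(8p^2/\delta)/n}.$$
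The estimate is $-\widehat\omega^{i}_j/(\widehat\omega^{i}_i\widehat\omega^{j}_j)^{1/2}$, clipped to $[-1,1]$ and set to zero if undefined.

**Proposition 4.3.** If, almost surely, the columns of all these matrices $(R_{SS})^{-1}$ have $\ell_1$ norm at most $M$, then (5) holds with $\eta=8M^2\zeta$.

### 4.3 Power

**Theorem 4.4.** Consider random networks of density $1\le d=o(p)$. Run Algorithm 1 with fixed $\alpha\in(0,1)$ and $\Gamma\ge1$, with $\delta=1/p$ and the default thresholds. Suppose that (5) holds with $\eta=o(d^{-1/2})$. Then, regarding $E$ as a set of unordered pairs,
$$|\widehat E\cap E|/|E|\to1\quad\text{in probability}.$$
If instead $\alpha\to0$ sufficiently slowly, then $|\widehat E\,\triangle\, E|/|E|\to0$ in probability.

By Proposition 4.2, it suffices that $(n-p)/(d\log p)\to\infty$. In the setting of Proposition 2.3, $n=2p$ observations are therefore enough to find almost every edge with a vanishing false discovery proportion. Yet for a third of those edges, any uniformly valid test needs $\exp(\Omega(p^{1/8}))$ observations to do appreciably better than guessing.

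## 5 Extensions and Further Considerations

Except in Proposition 5.4, we take $L=1$ in this section.

### 5.1 Hidden Variables and Feedback

Let $G$ now be any directed graph without self-loops on a set $V$ of $m$ nodes. It may contain cycles, and only a subset $O\subseteq V$ is observed. The model is $Z=BZ+\varepsilon$, where $B=(\beta_{ji})$ and the errors are as in (1).

We assume that the $|\beta_{ji}|$ are fixed, that each edge has an independent fair sign, and that $I-B$ is invertible for every choice of signs. The statistics $W_{ij}$ are computed from $Z_O$ alone.

Write $\mathrm{an}(S)$ for $S$ together with its ancestors. The *moral graph* joins each node to its parents and joins any two parents of a common child. Call an observed pair $\{i,j\}$ *separable* if some $T\subseteq O\setminus\{i,j\}$ separates it in the moral graph of $\mathrm{an}(\{i,j\}\cup T)$. This is the usual $d$-separation criterion (Lauritzen et al., 1990; Spirtes, 1995). The inseparable pairs are the adjacencies sought by FCI (Spirtes et al., 2000) and by the cyclic discovery algorithm of Richardson (1996). Accordingly, $F(t)$ now counts separable pairs with $W_{ij}\ge t$.

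**Theorem 5.1.**

(i) For every separable pair, $W_{ij}$ and $-W_{ij}$ have the same distribution. Hence $\mathbb EF(t)\le\mathbb EN(t)$ for all $t>0$.

(ii) Suppose also that the eigenvalues of $\mathrm{Cov}(Z)$ lie in $[1/\kappa,\kappa]$ for every choice of signs. Then, for each $t\in(0,1]$, with probability at least $1-\delta$,
$$F(t)\le N(t/2)+100\,\kappa^{10}t^{-3}\sqrt{m\log(1/\delta)}.$$

Given upper bounds on $\kappa$ and $m$, the proof of Theorem 4.1 thus applies with
$$U(t)=\widehat N(t/2)+100\kappa^{10}t^{-3}\sqrt{m\log(|\mathcal T|/\delta)}.$$
The constant is crude. Still, for fixed $\kappa$ and $t$, the correction is negligible once the number of discoveries is of larger order than $\sqrt{m\log(|\mathcal T|/\delta)}$.

### 5.2 Learning Directions

We return to the DAG model (1). For distinct nodes $i<j$ and $k$, define
$$W_{ikj}=\operatorname{sign}\big(r^{(0)}_{ij}r^{(1)}_{ik}r^{(1)}_{kj}\big)\min\big(|r^{(0)}_{ij}|,|r^{(1)}_{ik}|,|r^{(1)}_{kj}|\big).$$
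This is positive for an isolated chain or fork with middle node $k$. We read a large value as the claim that $k$ is an ancestor of $i$ or of $j$. For an unshielded triple, the claim says that $k$ is not a collider. If $k$ is known not to cause one endpoint, it says that $k$ causes the other.

**Proposition 5.2.** Suppose that Assumption 2.1 holds with $\Gamma=1$ and that the moral graph has maximum degree at most $\Delta$. For each $t>0$, with probability at least $1-\delta$, the number of false claims with $W_{ikj}\ge t$ is at most
$$\#\{(i,k,j):W_{ikj}\le-t\}+3\Delta^2\sqrt{p\log(1/\delta)}.$$

### 5.3 Other Modeling Assumptions

Linearity is not needed for the population result. Let $Z_j=s_jg_j(Z_{\mathrm{pa}_j},\varepsilon_j)$ for arbitrary functions $g_j$, with signs as in Assumption 2.1. Suppose that the variables have finite positive variances and a positive joint density or mass function
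$$f(z)=\prod_jf_j(s_jz_j\mid z_{\mathrm{pa}_j}).$$
Fix a product $\mu$ of symmetric probability measures under which all the functions $z_iz_j\log f_k$ are integrable.

**Proposition 5.3.** Lemma 3.1 and Theorem 3.3 hold in this model if $r^{(1)}_{ij}$ is replaced by $J_{ij}=\int z_iz_j\log f(z)\,d\mu(z)$.

For variables in $\{-1,1\}$ and uniform $\mu$, $J_{ij}$ is the pairwise log-linear interaction. Estimating it in large networks requires further assumptions, which we do not study.

In studies of exposures and outcomes, sign symmetry may be credible only for the effects of the exposures. This still gives a guarantee for each outcome.

**Proposition 5.4.** In model (1), let $L=2$ and let all within-layer coefficients be fixed and arbitrary. Suppose that the between-layer coefficients have fixed magnitudes and independent fair signs. For each $j\in V_2$ and $t>0$, with probability at least $1-\delta$,
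$$\#\{k\in V_1\setminus\mathrm{pa}_j:W_{kj}\ge t\}\le\#\{k\in V_1:W_{kj}\le-t\}+\psi_\delta\big(D_j(t)\big).$$

## 6 Discussion

The two regressions that a partial ordering suggests are both biased. Under a condition on one sign per equation, their disagreements bound the number of false edges on which they agree. This gives error control for causal discovery at the cost of a matrix inversion, for graphs of any degree and without faithfulness.

The results have three main limitations. First, the guarantee averages over the signs and can fail for a particular configuration, as Remark 3.4 shows. Reporting the output for several values of $\Gamma$ provides a sensitivity analysis. Second, validity holds for every DAG, but we have proved power only for random networks. With many strong short cycles, or a few dominant hubs, the algorithm may return few edges or none. Third, the constants have not been optimized, and we have not evaluated the method numerically.

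## References

- Ashurbekova, K., Achard, S. and Forbes, F. (2019). Structure learning via Hadamard product of correlation and partial correlation matrices. *EUSIPCO*.
- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Annals of Statistics* 43.
- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.
- Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. *JASA* 118.
- de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.
- Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Giudice, E., Kuipers, J. and Moffa, G. (2021). The dual PC algorithm and the role of Gaussianity for structure learning of Bayesian networks. arXiv:2112.09036.
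- Jahn, E., Chandrasekaran, V., Eberhardt, F. and Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.
- Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR* 8.
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.
- Li, J. and Wang, Z. J. (2009). Controlling the false discovery rate of the association/causality structure learned with the PC algorithm. *JMLR* 10.
- Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.
- Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H. and Papailiopoulos, D. (2020). Optimal lottery tickets via subset sum: logarithmic over-parameterization is sufficient. *NeurIPS*.
- Richardson, T. (1996). A discovery algorithm for directed cyclic graphs. *UAI*.
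- Sanchez-Romero, R. and Cole, M. W. (2021). Combining multiple functional connectivity methods to improve causal inferences. *Journal of Cognitive Neuroscience* 33.
- Shojaie, A. and Chen, W. (2024). Learning directed acyclic graphs from partial orderings. arXiv:2403.16031.
- Shojaie, A. and Michailidis, G. (2010). Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. *Biometrika* 97.
- Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.
- Strobl, E. V., Spirtes, P. L. and Visweswaran, S. (2019). Estimating and controlling the false discovery rate of the PC algorithm using edge-specific p-values. *ACM TIST* 10.
- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.
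- Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Yambartsev, A., Perlin, M. A., Kovchegov, Y., Shulzhenko, N., Mine, K. L., Dong, X. and Morgun, A. (2016). Unexpected links reflect the noise in networks. *Biology Direct* 11.
- Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A Proofs

### A.1 Proof of Results in Section 2

We use the random subset sum theorem of Lueker (1998), in the form applied to products of uniform variables by Pensia et al. (2020). It gives an absolute constant $C$ with the following property. Let $\zeta\in(0,1/2)$, and take at least $C\log(2/\zeta)$ independent variables uniform on $[-1,1]$. With probability at least $1-\zeta$, every point of $[-1/2,1/2]$ is within $\zeta$ of one of their subset sums.

**Proof of Proposition 2.3.** For $T\subseteq\mathcal M$, regress $Z_j$ on $Z_{\mathcal X\cup T}$. The residual is $\varepsilon_j+\sum_{l\in\mathcal M\setminus T}\beta_{jl}\varepsilon_l$, which has variance at least one. The coefficient $\gamma_T$ of $Z_k$ satisfies
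$$d\gamma_T=\sqrt d\,\xi_{jk}+\sum_{l\in\mathcal M\setminus T}b_{jl}b_{lk}\xi_{jl}\xi_{lk}.$$

The product $\xi_{jl}\xi_{lk}$ has density $\frac12\log(1/|x|)$, which is at least $\frac12\log2$ on $[-\frac12,\frac12]$. Each summand is therefore a mixture that, with probability $\frac12(d/p)^2\log2$, is uniform on this interval. The summands are independent. Hence, with probability tending to one, at least $c_1\sqrt p$ of them come from this uniform component.

Divide these summands into $g=\lceil4\sqrt d\rceil$ groups, each of size at least $c_2p^{1/8}$. The number $-\sqrt d\,\xi_{jk}/g$ lies in $[-\frac14,\frac14]$. Apply Lueker's theorem, rescaled by $\frac12$, to approximate it within each group. We may take $\zeta=\exp(-cp^{1/8})$ for a small constant $c>0$. The total failure probability is at most $g\zeta\to0$.

Let $\mathcal M\setminus T$ be the union of the selected subsets. Then $|\gamma_T|\le g\zeta/d\le\zeta$ for large $p$. Since $\mathrm{Var}(Z_k)=1$ and the residual variance is at least one, the partial correlation is at most $|\gamma_T|$ in absolute value. This proves (i).

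For (ii), write the same Gaussian distribution as an SEM on a complete DAG ordered as $\mathcal X$, $T$, $j$, and then the remaining nodes. Set the coefficient of $Z_k$ in equation $j$ to zero. The new model respects the layering and satisfies the null hypothesis. The Kullback–Leibler divergence of the true model from the new one is at most $\gamma_T^2/2$ per observation. By Pinsker's inequality, the total variation distance for $n\le1/\zeta$ observations is at most $\sqrt\zeta/2$. The test thus rejects with probability at most $\alpha+\sqrt\zeta/2$ whenever such a $T$ exists. ∎

### A.2 Proof of Results in Section 3

**Proof of Lemma 3.1.** Let $j\in V_\ell$, and let $\Theta$ be the precision matrix of $Z_{V_{\le\ell}}$. The set $V_{\le\ell}$ contains the parents of its members. So (1) gives, for $i<j$,
$$\Theta_{ii}=\frac1{\sigma_i^2}+\sum_{l\in V_{\le\ell}}\frac{\beta_{li}^2}{\sigma_l^2},\qquad \Theta_{ij}=-\frac{\beta_{ji}}{\sigma_j^2}+\sum_{l\in V_{\le\ell}}\frac{\beta_{li}\beta_{lj}}{\sigma_l^2}, \tag{6}$$
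and similarly for $\Theta_{jj}$. We have $\beta_{li}\beta_{lj}=a_{li}a_{lj}$, $\beta_{li}^2=a_{li}^2$ and $\beta_{ji}=0$. Hence $r^{(1)}_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ does not depend on the signs.

Next, put $H=\sum_la_{jl}Z_l$, and let a tilde denote the residual after regression on the variables in $V_{<\ell}\setminus\{i\}$. The joint law of $(\widetilde Z_i,\widetilde H)$ depends only on $s_1,\dots,s_{j-1}$. Moreover, $\widetilde Z_j=s_j\widetilde H+\varepsilon_j$. Thus
$$r^{(0)}_{ij}=s_j\,\frac{\mathrm{Cov}(\widetilde Z_i,\widetilde H)}{\sqrt{\mathrm{Var}(\widetilde Z_i)\,\{\mathrm{Var}(\widetilde H)+\sigma_j^2\}}}. \tag{7}$$
This identity holds for adjacent pairs as well. The lemma follows because (4) is odd in $r^{(0)}_{ij}$. ∎

**Proof of Proposition 3.2.** In each graph below, all unnamed nodes are isolated.

If some $l\notin\{i,j\}$ lies in neither set, take $i\to l\to j$. If some $l$ lies in both, take $i\to l\leftarrow j$. In each case the two partial correlations are equal and nonzero for all signs, so their product is not symmetric. Hence $T_0$ and $T_1$ are complementary.

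If both sets are nonempty, choose $l\in T_0$ and $l'\in T_1$. Take $i\to l\leftarrow j$ together with $l\to l'$. Both partial correlations have the sign of $-\beta_{li}\beta_{lj}$, which is again a contradiction. ∎

The next lemma uses the method of mixtures for self-normalized sums (de la Peña et al., 2004).

**Lemma A.1.** Let the signs $s_j$ be as in Assumption 2.1, and let $x_j,y_j\ge0$ be functions of $s_1,\dots,s_{j-1}$. Put $(F_j,N_j)=(x_j,y_j)$ if $s_j=1$, and $(F_j,N_j)=(y_j,x_j)$ otherwise. With probability at least $1-\delta$,
$$\sum_jF_j\le\Gamma\sum_jN_j+\frac{1+\Gamma}2\,\psi_\delta\Big(\sum_j(x_j-y_j)^2\Big).$$

*Proof.* Let $X_j=2(F_j-\Gamma N_j)/(1+\Gamma)$ and $\pi_j=\mathbb P(s_j=1\mid s_{<j})$. By assumption,
$$\mathbb E[F_j-\Gamma N_j\mid s_{<j}]=x_j\{\pi_j-\Gamma(1-\pi_j)\}+y_j\{1-\pi_j-\Gamma\pi_j\}\le0.$$
Given $s_{<j}$, the two possible values of $X_j$ differ by $2|x_j-y_j|$. For $\lambda\ge0$, Hoeffding's lemma gives
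$$\mathbb E[e^{\lambda X_j}\mid s_{<j}]\le e^{\lambda^2(x_j-y_j)^2/2}.$$

Put $S=\sum_jX_j$ and $Q=\sum_j(x_j-y_j)^2$. Iterating the last inequality yields $\mathbb E\exp(\lambda S-\lambda^2Q/2)\le1$. Integrating against the density $\sqrt{2/\pi}\,e^{-\lambda^2/2}$ on $[0,\infty)$, we obtain
$$\mathbb E\left[\frac{2\Phi(S/\sqrt{1+Q})}{\sqrt{1+Q}}\exp\Big(\frac{S^2}{2(1+Q)}\Big)\right]\le1,$$
where $\Phi$ is the standard normal distribution function. If $S>\psi_\delta(Q)$, the expression in brackets exceeds $1/\delta$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.3.** Among the nodes $i<j$ not adjacent to $j$, let $x_j$ count those with $w_{ij}\ge t$, and let $y_j$ count those with $w_{ij}\le-t$. By Lemma 3.1, these counts are functions of $s_{<j}$. In the notation of Lemma A.1,
$$\sum_jF_j=F(t),\qquad \sum_jN_j\le N(t),\qquad |x_j-y_j|\le D_j(t).$$
Since $\psi_\delta$ is increasing, Lemma A.1 gives the result. ∎

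### A.3 Proof of Results in Section 4

**Proof of Theorem 4.1.** The function in (4) equals $(|r^{(0)}+r^{(1)}|-|r^{(0)}-r^{(1)}|)/2$, which is $1$-Lipschitz in the maximum norm. On the event in (5), therefore, $|\widehat W_{ij}-W_{ij}|\le\eta$ for all pairs. It follows that $\widehat E(t)$ contains at most $F(t)$ non-adjacent pairs, that $N(t)\le\widehat N(t)$, and that $Q(t)\le\widehat Q(t)$.

Apply Theorem 3.3 with $\delta/|\mathcal T|$ at each threshold. With probability at least $1-2\delta$, every $\widehat E(t)$ with $t\in\mathcal T$ contains at most $U(t)$ non-adjacent pairs. Step 3 of the algorithm then ensures $\mathrm{FDP}(\widehat E)\le\alpha$. ∎

For the next two proofs, note that if $|r|\le1$, $|x-r|\le\theta$ and $|y-1|\le\theta\le\frac12$, then
$$|x/y-r|\le 2\theta/(1-\theta)\le4\theta. \tag{8}$$
Both proofs are conditional on the coefficients. We may assume $\eta\le2$, since otherwise (5) is trivial.

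**Proof of Proposition 4.2.** A sample partial correlation given $T$ is distributed as the uncentered sample correlation of $\nu=n-|T|$ independent standard Gaussian pairs with correlation $r=\rho(i,j\mid T)$. Call the two resulting vectors $u$ and $v$.

For $\theta\in(0,1)$, we have $\mathbb P(|\chi^2_\nu/\nu-1|>\theta)\le2e^{-\nu\theta^2/8}$ (Wainwright, 2019, Example 2.11). Apply this to the squared norms of $u$, $v$, $u+v$ and $u-v$. With probability at least $1-8e^{-\nu\theta^2/8}$,
$$|\langle u,v\rangle/\nu-r|\le\theta,\qquad \big|\|u\|\|v\|/\nu-1\big|\le\theta.$$
Take $\theta=\eta/4$. Then (8) and a union bound over at most $p^2$ correlations give (5).

The sample covariance matrix costs $O(np^2)$ operations. Block inversion gives the regression of layer $\ell$ on the earlier layers, and the updated precision matrix, in $O(p^2|V_\ell|)$ operations. These determine (2). Each threshold then costs $O(p^2)$ operations. ∎

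**Proof of Proposition 4.3.** The preceding argument with $T=\varnothing$ shows that all entries of $\widehat R-R$ are at most $\zeta$ in absolute value, with probability at least $1-\delta$. On this event, $\omega^k=(R_{SS})^{-1}e_k$ is feasible, so $\|\widehat\omega^k\|_1\le M$. Hence
$$\|R_{SS}(\widehat\omega^k-\omega^k)\|_\infty\le\|(R_{SS}-\widehat R_{SS})\widehat\omega^k\|_\infty+\|\widehat R_{SS}\widehat\omega^k-e_k\|_\infty\le2M\zeta.$$
It follows that $\|\widehat\omega^k-\omega^k\|_\infty\le2M^2\zeta$. The diagonal entries of an inverse correlation matrix are at least one. Divide the numerator and denominator of the estimate by $(\omega^i_i\omega^j_j)^{1/2}$, and apply (8) with $\theta=2M^2\zeta$. ∎

**Proof of Theorem 4.4.** Rescale the variables so that all $\sigma_j=1$. Let $K\ge1$ bound $|\xi_{ji}|$, and let $C$ denote constants that depend only on $K$. The coefficients are independent and symmetric, with $\mathbb E\beta_{ji}^2\le K^2/p$ and $\mathbb E\beta_{ji}^4\le K^4/p$. Below, covariances are computed given the coefficients, and expectations are over the coefficients.

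*Step 1: moments.* For $\Sigma=\mathrm{Cov}(Z)$, we have $\mathbb E\Sigma_{jj}=1+\sum_{l<j}\mathbb E\beta_{jl}^2\,\mathbb E\Sigma_{ll}$. By induction, $\mathbb E\Sigma_{jj}\le e^{K^2}$.

Now fix a layer. After regression on the earlier layers, its residuals follow the SEM formed by its within-layer coefficients. Let $S_k$ be the covariance matrix of the first $k$ residuals, and let $v$ be the within-layer coefficient vector of the next node. The new column of $S_{k+1}$ is $(S_kv,\ 1+v^\top S_kv)$. Given $S_k$,
$$\mathbb E\|S_kv\|^2\le\frac{K^2}{p}\|S_k\|_F^2,$$
$$\mathbb E(v^\top S_kv)^2\le\frac{K^4}{p}\|S_k\|_F^2+\frac{K^4}{p^2}\big\{(\operatorname{tr}S_k)^2+2\|S_k\|_F^2\big\}\le\frac{4K^4}{p}\|S_k\|_F^2.$$
Put $f_k=\mathbb E\|S_k\|_F^2$. The new column has expected squared norm at most $2+Cf_k/p$. Therefore $f_{k+1}\le(1+2C/p)f_k+4$, which gives $f_k\le Cp$. So each new column has expected squared norm at most $C$.

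*Step 2: decomposition.* Fix $i<j$ with $j\in V_\ell$. Define $\Theta$ and the tildes as in the proof of Lemma 3.1, and put $h_l=\mathrm{Cov}(Z_l,\widetilde Z_i)/\mathrm{sd}(\widetilde Z_i)$. Then
$$r^{(0)}_{ij}=\frac{\beta_{ji}h_i+u}{\mathrm{sd}(\widetilde Z_j)},\qquad r^{(1)}_{ij}=\frac{\beta_{ji}-w}{\sqrt{\Theta_{ii}\Theta_{jj}}}, \tag{9}$$
where
$$u=\sum_{l<j,\ l\ne i}\beta_{jl}h_l,\qquad w=\sum_{l\in V_\ell,\ l>j}\beta_{li}\beta_{lj}.$$
The variables $\beta_{ji}$, $u$ and $w$ depend on disjoint sets of coefficients, so they are independent. Also, $\mathbb Ew^2\le K^4/p$.

We claim that $\mathbb E\sum_{l<j}h_l^2\le C$. The entries of $h$ vanish on $V_{<\ell}\setminus\{i\}$. If $i\in V_{<\ell}$, the regression includes the parents of $i$, so $h_i^2=\mathrm{Var}(\widetilde Z_i)\le1$. If $i\in V_\ell$, then $\mathrm{Var}(\widetilde Z_i)\ge1$, so Step 1 gives $\mathbb E\sum_{l\le i}h_l^2\le C$.

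Each remaining index $l$ lies in $V_\ell$ and exceeds $i$. For such $l$, we have $h_l=\sum_{k<l}\beta_{lk}h_k$, with coefficients independent of $(h_k)_{k<l}$. Including $h_l^2$ thus multiplies the expected sum of squares by at most $1+K^2/p$. This proves the claim, and hence $\mathbb Eu^2\le C/p$.

*Step 3: edges and non-edges.* Choose $t=\tau/\sqrt d\in\mathcal T$, where $\tau\to0$ slowly enough that
$$t\ge4\eta,\qquad \tau^4p/(d+\log p)\to\infty.$$
This is possible because $\eta\sqrt d\to0$ and $d=o(p)$. The second condition keeps $t$ above $1/p$.

Condition on $i\to j\in E$. Then $\sqrt d\,\beta_{ji}=\xi_{ji}$ has a fixed law with no atom at zero, while $\sqrt d\,u$ and $\sqrt d\,w$ tend to zero in mean square. The conditional expectations of $\Sigma_{jj}$, $\Theta_{ii}$ and $\Theta_{jj}$ are at most $C$, by Step 1 and (6). Moreover, $\mathrm{Var}(\widetilde Z_j)\le\Sigma_{jj}$ and $h_i\ge\Theta_{ii}^{-1/2}$. By (9), uniformly over pairs,
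$$\mathbb P(W_{ij}\ge2t\mid i\to j\in E)\to1.$$
Thus only $o_P(pd)$ edges have $W_{ij}<2t$.

Both denominators in (9) are at least one. So a non-adjacent pair can have $|W_{ij}|\ge t/2$ only if $|u|\ge t/2$ and $|w|\ge t/2$. By independence and Markov's inequality, this has probability at most $C/(p^2t^4)$. The number $F^*$ of such pairs is therefore $O_P(d^2/\tau^4)=o_P(pd)$.

*Step 4: the threshold $t$ is accepted.* With probability tending to one, $|E|\ge c_0pd/2$ and the event in (5) holds. In that case $\widehat E(t)$ contains every pair with $W_{ij}\ge2t$, and hence all but $o_P(pd)$ edges. Every pair counted by $\widehat N(t)$ has $W_{ij}\le-t/2$, so $\widehat N(t)=o_P(pd)$.

Every pair counted in $\widehat Q(t)$ has $|W_{ij}|\ge t/2$. Since $\mathbb E\deg_G(j)^2\le d+d^2$,
$$\widehat Q(t)\le2\sum_j\deg_G(j)^2+4pF^*=O_P(pd^2/\tau^4).$$
As $\widehat Q(t)\le p^3$, the second term of $U(t)$ is $O_P(d\sqrt{p\log p}/\tau^2)=o_P(pd)$. Hence $U(t)/|\widehat E(t)|\to0$ in probability.

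The algorithm therefore returns a superset of $\widehat E(t)$ with probability tending to one. This remains true if $\alpha\to0$ slowly enough, and Theorem 4.1 then gives the last assertion. ∎

### A.4 Proof of Results in Section 5

**Proof of Theorem 5.1.** (i) Let $S=\mathrm{an}(\{i,j\})$. Let $J$ consist of $j$ and all hidden nodes that can be reached from $j$ in the moral graph of $S$ through hidden nodes only. No member of $J$ is joined to $i$ in that graph. Otherwise there would be a path from $j$ to $i$ that no observed set could block.

For $v\in S$, the family $\{v\}\cup\mathrm{pa}_v$ is a clique of this moral graph. So a family that meets $J$ contains neither $i$ nor a hidden node outside $J$.

Obtain $B'$ from $B$ by reversing the signs of all edges from $J$ to $V\setminus S$. This preserves the distribution of the signs. It leaves the equations of $S$ unchanged, and hence also $r^{(0)}_{ij}$.

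The precision matrix $\Theta$ of $Z_O$ is a Schur complement of the full precision matrix. Therefore
$$z_O^\top\Theta z_O=\min_{z_{V\setminus O}}\ \sum_{v\in V}\sigma_v^{-2}\Big(z_v-\sum_l\beta_{vl}z_l\Big)^2. \tag{10}$$
Let $z$ vanish on $O\setminus\{i,j\}$, and obtain $z'$ by negating its coordinates in $J$. We compare the term of $v$ in (10) under $(B,z)$ and under $(B',z')$.

- If $v\notin S$, the two sign changes cancel.
- If $v\in S$ and its family misses $J$, nothing changes.
- If $v\in S$ and its family meets $J$, then $z$ vanishes on the part of the family outside $J$. The expression being squared changes sign.

Every term is therefore unchanged. Minimizing over the hidden coordinates gives $\Theta'_{ii}=\Theta_{ii}$, $\Theta'_{jj}=\Theta_{jj}$ and $\Theta'_{ij}=-\Theta_{ij}$. So $W_{ij}$ changes sign, which proves (i).

(ii) Let $\phi$ be the odd function that is $0$ on $[0,t/2]$, is $1$ on $[t,\infty)$, and is linear in between. Put $\Psi=\sum\phi(W_{ij})$, where the sum is over separable pairs. Then $\Psi\ge F(t)-N(t/2)$, and $\mathbb E\Psi=0$ by (i). We bound the effect on $\Psi$ of reversing the sign of one edge $e=(l\to v)$. Put $w_e=|\beta_{vl}|/\sigma_v$, and write $\|\cdot\|_*$ for the nuclear norm.

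The full precision matrix is $A^\top A$, where $A=\mathrm{diag}(\sigma)^{-1}(I-B)$ and $\|A\|\le\sqrt\kappa$. In particular, $\sum_ew_e^2\le\|A\|_F^2\le\kappa m$. Reversing the sign changes $A$ by a rank-one matrix of norm $2w_e$. It thus changes $A^\top A$ by at most $4\sqrt\kappa\,w_e$ in nuclear norm.

On matrices with eigenvalues in $[1/\kappa,\kappa]$, we have the following Lipschitz constants in this norm.

- Taking a principal submatrix has constant $1$.
- Inversion has constant $\kappa^2$, since $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.
- The normalization $X\mapsto\Lambda X\Lambda$, where $\Lambda=\mathrm{diag}(X)^{-1/2}$, has constant $\kappa+\kappa^3\le2\kappa^3$. Indeed, $\|\Lambda\|\le\sqrt\kappa$, and $X\mapsto\Lambda$ has constant $\kappa^{3/2}/2$.

Hence the observed correlation matrix $R$ and the normalized observed precision matrix each change by at most $8\kappa^{15/2}w_e$ in nuclear norm.

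Next, $\sum_jR_{ij}^2\le\|R\|R_{ii}\le\kappa^2$. A pair can affect the change in $\Psi$ only if $|R_{ij}|>t/2$ before or after the reversal. These pairs form a graph of maximum degree $g\le8\kappa^2/t^2$. A signed adjacency matrix of that graph has operator norm at most $g$. So for any symmetric $X$, the sum of $|X_{ij}|$ over its edges is at most $g\|X\|_*/2$.

Since $\phi$ is $(2/t)$-Lipschitz, $\Psi$ changes by at most
$$c_e=\frac2t\cdot\frac{4\kappa^2}{t^2}\cdot16\kappa^{15/2}w_e=128\kappa^{19/2}t^{-3}w_e.$$
McDiarmid's inequality gives $\mathbb P(\Psi>x)\le\exp(-2x^2/\sum_ec_e^2)$. Since $\sum_ec_e^2\le128^2\kappa^{20}t^{-6}m$, the claim follows. ∎

**Proof of Proposition 5.2.** Suppose that $k$ is an ancestor of neither $i$ nor $j$, where $i<j$. By (6), $r^{(1)}_{ik}$ depends only on $s_k$ if $k>i$. If $k<i$, the pair is non-adjacent and $r^{(1)}_{ik}$ is constant. The same holds for $r^{(1)}_{kj}$. By (7), the variable
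$$\chi=\mathbf 1\{W_{ikj}\ge t\}-\mathbf 1\{W_{ikj}\le-t\}$$
is therefore a function of $(s_1,\dots,s_j,s_k)$ that is odd in $s_j$.

The martingale $\mathbb E[\chi\mid s_1,\dots,s_l]$ starts at zero. It moves only at $l=j$ and possibly at $l=k$, by at most one each time. Moreover, $\chi$ is identically zero unless $i$ and $j$ are both neighbors of $k$ in the moral graph. Each node belongs to at most $3\Delta^2/2$ such triples. Summing over all false triples gives a martingale with $p$ increments, each at most $3\Delta^2/2$ in absolute value. Azuma's inequality gives the result. ∎

**Proof of Proposition 5.3.** Let $i<j$ be non-adjacent. Since $Z_j=s_jg_j(Z_{\mathrm{pa}_j},\varepsilon_j)$, the correlation $r^{(0)}_{ij}$ is $s_j$ times a function of $s_{<j}$.

By the symmetry of $\mu$, the factor $f_k$ contributes zero to $J_{ij}$ unless the family of $k$ contains both $i$ and $j$. In that case $k$ is a common child, so $k\notin\{i,j\}$. The substitution $z_k\mapsto s_kz_k$ then shows that the contribution does not depend on $s_k$. Thus $J_{ij}$ is free of the signs, which gives Lemma 3.1. The proof of Theorem 3.3 uses no other property of the equations. ∎

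**Proof of Proposition 5.4.** Let $k\in V_1\setminus\mathrm{pa}_j$. The coefficient $\gamma$ of $Z_k$ in the regression of $Z_j$ on $Z_{V_1}$ is a fixed linear combination of the $\beta_{lk}$ with $l\in V_2$ and $l<j$. Let $v_j$ be the residual variance of that regression, and let $v_k$ be the residual variance of $Z_k$ given the rest of $V_1$. Neither variance depends on the random signs, and
$$r^{(0)}_{kj}=\gamma\sqrt{v_k}\big/\sqrt{v_j+\gamma^2v_k}.$$

By (6), $r^{(1)}_{kj}$ depends on the random signs only through the $\beta_{lk}$ with $l>j$. Reversing the signs of the $\beta_{lk}$ with $l\in V_2$ and $l<j$ therefore negates $W_{kj}$. Different values of $k$ involve disjoint sets of signs, so these statistics are independent and symmetric.

Condition on their absolute values, and apply Lemma A.1 with $\Gamma=1$, $x_k=\mathbf 1\{|W_{kj}|\ge t\}$ and $y_k=0$. Since $\sum_k(x_k-y_k)^2\le D_j(t)$, the result follows. ∎
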